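# Reachability of approximate equilibrium in departure time choice games on general networks with atomic vehicle models

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks whether users' better responses can lead a whole network to dynamic user equilibrium. We consider $P$ atomic users who choose routes and departure times, either in an arbitrary many-to-many network of point queues with origin connectors or in a bathtub model with metered entries and no gridlock. Schedule delay costs may differ between users. We assume that they have bounded slopes and grow away from the peak, that arriving early is less costly than travelling, that the period of choice is sufficiently long and that the time grid is sufficiently fine. We prove that a sequence of better responses leads from every initial state to an epsilon-Nash equilibrium. For finitely many user types, epsilon is proportional to the vehicle size and $O(P^2)$ moves suffice. For individual preferences, any fixed epsilon is attained when vehicles are sufficiently small. No ordering property or monotonicity is needed. Consequently, a decentralised rule with one bit of memory per user stops at an epsilon-Nash equilibrium almost surely, although we give no bound on the time this takes. The mechanism is a pre-emption race within a small group of users. Once such a group can be formed in every user class, better responses can also follow any prescribed sequence of traffic states in the peak period, up to a small mass of users. Finally, we construct a network in which, with departure times fixed, better responses from some states never approach equilibrium, however small the vehicles are.

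## 1. Introduction

### 1.1. Background and purpose

An equilibrium is a credible prediction only if users who pursue their own interests can arrive at it. In static traffic assignment with separable costs, this is ensured by a potential that decreases whenever users switch to cheaper routes (Beckmann et al., 1956; Rosenthal, 1973). Dynamic traffic assignment has no such general argument. Even at the single bottleneck of Vickrey (1969), the departure time choice (DTC) equilibrium is unstable under many standard day-to-day dynamics (Iryo, 2008, 2019; Guo et al., 2018).

Satsukawa et al. (2024) changed the question. Instead of selecting a dynamics first, they asked whether *some* sequence of better responses leads from every state to equilibrium. This property, *weak acyclicity*, is necessary for the global convergence of any process in which users improve their choices one at a time. They proved it for identical atomic users at one bottleneck, with improvements measured by an interpolated forecast. Their proof uses the *ordering property*: users are fixed at their equilibrium times from the earliest onwards, and later users cannot disturb earlier ones.

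That study left open the cases of general many-to-many networks, heterogeneous users and hypercongestion. It also asked for a convergent rule without central coordination, and for the relationship between individual adjustments and the macroscopic evolution of traffic. The ordering approach faces a basic obstacle here. In a general network, a later user can delay an earlier one, so users who have been equilibrated need not remain so.

This study removes the need for an ordering. When several users depart almost together on one route, the last of them gains by moving just ahead of the first. By repeating this move, the group can drift to a very early time, although every step is an improvement. From there, any strategy in the peak period is an improvement. Such a group can collect other users and deliver them wherever we wish. This works in any network, because it relies mainly on the first-in-first-out (FIFO) principle and finite capacity along a single route.

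The contributions are as follows. The first two hold for the loading models and preferences of Section 2, on a sufficiently long period with a sufficiently fine time grid.

First, we prove that better responses lead from every state to an approximate equilibrium (Theorem 2). Every move improves the actual cost as well as the forecasted cost. This yields a decentralised dynamics that converges almost surely (Proposition 2). The theorem is an approximate form of weak acyclicity: for finitely many user types, each move gains more than $\delta$, and the final tolerance is a constant multiple of $\delta$.

Second, we show that better responses impose almost no restriction on macroscopic traffic. If each user class contains a small group that is bunched together or dissatisfied, any sequence of states in the peak period can be followed up to a small mass of users (Theorem 3).

Third, we show that the choice of departure time is what makes equilibrium reachable. With departure times fixed, there is a network in which no sequence of better responses from certain states approaches equilibrium (Theorem 4).

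Section 2 formulates the game and Section 3 treats existence. Section 4 proves the convergence results. Section 5 presents the counterexample and Section 6 concludes.

### 1.2. Literature review

Stability analyses of DTC have concentrated on a single bottleneck. Lamotte and Geroliminis (2021) related instability to the non-monotonicity of the cost function. Jin (2021) obtained stable local dynamics, whereas Bar-Gera et al. (2026) proved instability for order-preserving local dynamics with heterogeneous users. For route choice, convergence is known with one bottleneck per route (Mounce, 2006) and in unidirectional networks (Satsukawa et al., 2019). The latter result builds on the ordering property of Kuwahara and Akamatsu (1993).

In general networks, more is known about existence. Fluid equilibria with route and departure time choice exist under broad conditions (Meunier and Wagner, 2010; Han et al., 2013). Atomic FIFO routing games may have no exact pure equilibrium (Hoefer et al., 2011; Ismaili, 2017). Sering et al. (2023) and Olver et al. (2023) connected packet models and their approximate equilibria with flows over time. These studies do not show that equilibrium can be reached by better responses. Theorem 4 differs from the non-existence examples in that approximate equilibria do exist and the obstruction persists as vehicles become small.

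We borrow several ideas from game theory. Interpolating, applying a fixed-point theorem and rounding is the standard way to obtain pure approximate equilibria of Lipschitz anonymous games (Daskalakis and Papadimitriou, 2015; see also Azrieli and Shmaya, 2013). Our main induction enlarges a set of movable players and places them at an equilibrium of their subgame. This follows the pattern of Yongacoglu et al. (2024), whose dissatisfied players may make arbitrary moves, whereas ours must improve. The race resembles price undercutting in Edgeworth cycles (Maskin and Tirole, 1988), and Theorem 3 is analogous to the theorem of McKelvey (1976) on majority voting. Our dynamics combines an indifference band (Mahmassani and Chang, 1987) with a search state, as in Young (2009). Unlike trial-and-error learning, it never requires a user to adopt a strategy forecast to be worse.

## 2. Network DTC game and its basic properties

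### 2.1. Formulation of a network DTC game

There are $P$ users of size $m$, and the total mass $Q=mP$ is fixed. There are $R$ routes, each beginning with an *entry link*. User $p$ has a non-empty set of permitted routes. A strategy $z_p=(r_p,s_p)$ consists of a permitted route and a departure time, which is a multiple of $\Delta s$ in $[-S,S]$.

Two users on the same entry link cannot depart at the same time. A strategy is *available* if it respects this restriction. A strategy profile is denoted by $\mathbf z$.

A loading model determines the arrival time $d_p$ of each user. The trip cost, in units of the user's travel time, is

$$C_p(\mathbf z)=d_p-s_p+V_p(d_p)=g_p(d_p)-s_p,\qquad g_p(t):=t+V_p(t).$$

**Assumption 1.** There are $0<\beta<1$, $\gamma>0$ and a function $\underline V$, with $\underline V(t)\to\infty$ as $|t|\to\infty$, such that every user satisfies $V_p(0)=0$, $V_p\ge\underline V$ and

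$$-\beta(t'-t)\le V_p(t')-V_p(t)\le\gamma(t'-t)\qquad (t\le t').$$

The condition $V_p(0)=0$ only fixes an additive constant. Desired arrival times may differ, and $V_p$ need not be convex. The slopes of $g_p$ lie between $1-\beta$ and $L:=1+\gamma$.

### 2.2. Loading models

**Point-queue network.** Routes are paths in an arbitrary directed graph. An entry link occurs in routes only as their first link, as is usual for origin connectors. Link $e$ has free-flow time $\tau_e>0$ and capacity $\mu_e>0$. If its $j$th vehicle enters at time $a_j$, that vehicle leaves at

$$b_j=\max\{b_{j-1}+m/\mu_e,\ a_j+\tau_e\},\qquad b_0=-\infty. \tag{2.1}$$

Simultaneous entries from different upstream links are ordered by a fixed ranking of those links. Up to a time shift, the game of Satsukawa et al. (2024) is the case of one link and identical users.

**Metered bathtub.** A route consists of an entry link obeying (2.1), followed by a trip of length $\lambda_r>0$ in a common reservoir. All vehicles in the reservoir move at speed $v(\nu)$, where $\nu$ is the mass inside. The function $v$ is Lipschitz and strictly positive on $[0,Q]$. Thus gridlock is excluded, but $\nu v(\nu)$ may decrease, which is hypercongestion (Arnott, 2013).

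We use only three properties of these models. Let $\|\mathbf z-\mathbf z'\|$ be the largest absolute difference, over routes $r$ and times $t$, between the numbers of users who have departed on $r$ by $t$ in the two profiles. It is at most the number of users whose strategies differ.

**Definition 1.** A loading model is *regular* if there are numbers $\bar T,\bar\mu,K_0$, independent of $m$ and $\Delta s$, with $\bar T$ and $\bar\mu$ also independent of $S$, for which the following holds. Put $h=m/\bar\mu$. Each profile has non-decreasing functions $A_r(\cdot\,;\mathbf z)$ on $[-S,S]$ such that:

- **(L1)** $t\le A_r(t;\mathbf z)\le t+\bar T$, and $s_p\le d_p$.
- **(L2)** Users on the same route arrive in their order of departure, at least $h$ apart.
- **(L3)** $|d_p-A_{r_p}(s_p;\mathbf z)|\le K_0h$, and $|A_r(t;\mathbf z)-A_r(t;\mathbf z')|\le K_0h\|\mathbf z-\mathbf z'\|$.

One may think of $A_r(t;\mathbf z)$ as the arrival time of a probe vehicle that does not affect the traffic.

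**Proposition 1.** Every point-queue network and every metered bathtub is regular.

*Proof.* See Appendix A. ∎

### 2.3. Time period, classes and costs

We fix a regular loading model. The period is *sufficiently long* in the following sense. We take $W\ge3$ and then $S\ge W+3$ such that

$$\underline V(t)>L(1+\bar T)+1\quad\text{for }|t|\ge W-2, \tag{2.2}$$

$$\underline V(t)>L(W+1+\bar T)+1\quad\text{for }t\le -S+1. \tag{2.3}$$

We call $[-W,W]$ the *peak period*. A *peak profile* is one in which all users depart in this period.

Users are partitioned into at most $J$ *classes*. Members of a class have the same permitted routes, and their schedule delay costs differ by at most $\eta$ on $[-S,S+\bar T]$. With finitely many user types, we take $\eta=0$.

Users may evaluate an available strategy $a$ by a forecast $\hat C_p(a\mid\mathbf z)$. We require only that, for a fixed $\kappa\ge0$,

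$$|\hat C_p(a\mid\mathbf z)-C_p(a,\mathbf z_{-p})|\le\kappa h. \tag{2.4}$$

The case $\kappa=0$ is that of actual costs. The interpolated forecast of Satsukawa et al. (2024) is also covered, since it corresponds to an arrival time within one headway of the probe in Appendix A.

Hereinafter, a *constant* may depend on the loading model and on $Q,\beta,\gamma,W,S,\kappa$ and $J$. It does not depend on $m$, $\Delta s$, $\eta$, the individual functions $V_p$, the profile or the threshold $\delta$ introduced below.

Define the *probe cost* by $c_p(r,t;\mathbf z)=g_p(A_r(t;\mathbf z))-t$.

**Lemma 1.** With $K=\max\{1,\,2LK_0+\kappa\}$, the following hold.

- (a) $\underline V(t)\le c_p(r,t;\mathbf z)\le L(|t|+\bar T)$, and $C_p(\mathbf z)\ge\underline V(s_p)$.
- (b) $c_p(r,t;\mathbf z)\le c_p(r,t';\mathbf z)+(t'-t)$ for $t\le t'$.
- (c) $|c_p(r,t;\mathbf z)-c_p(r,t;\mathbf z')|\le Kh\|\mathbf z-\mathbf z'\|$.
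- (d) For every available $a$, including $a=z_p$, both $C_p(a,\mathbf z_{-p})$ and $\hat C_p(a\mid\mathbf z)$ are within $Kh$ of $c_p(a;\mathbf z)$.

*Proof.* The function $g_p$ is increasing and $L$-Lipschitz, and $V_p(t)\le L|t|$. Hence (a) follows from (L1), (b) from the monotonicity of $A_r$, and (c) from (L3). For (d), apply the first part of (L3) to $(a,\mathbf z_{-p})$. Then apply the second part with $\|(a,\mathbf z_{-p})-\mathbf z\|\le1$, and use (2.4). ∎

## 3. Existence of epsilon-Nash equilibrium

### 3.1. Definition of epsilon-Nash equilibrium

The *regret* of user $p$ is $C_p(\mathbf z)-\min_aC_p(a,\mathbf z_{-p})$, where the minimum is over available strategies. The *forecasted regret* is defined with $\hat C_p(a\mid\mathbf z)$ in the minimum. A profile is an *$\epsilon$-Nash equilibrium* if no regret exceeds $\epsilon$.

For each class $\theta$, let $c_\theta$ be the probe cost of one fixed member. Let $c^*_\theta(\mathbf z)$ be its minimum over permitted routes and all grid times. The *excess* of a member $p$ is

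$$e_p(\mathbf z)=c_\theta(z_p;\mathbf z)-c_\theta^*(\mathbf z).$$

Since $|c_p-c_\theta|\le\eta$, Lemma 1(d) gives

$$\text{regret and forecasted regret of }p\ \le\ e_p(\mathbf z)+2\eta+2Kh. \tag{3.1}$$

Throughout Sections 3 and 4, $\Lambda$ is a sufficiently large constant and $\delta$ is any number satisfying

$$h\le\delta\le1/\Lambda,\qquad \Delta s\le\delta/(\Lambda P). \tag{3.2}$$

In particular, we take $\Lambda\ge\max\{K+1,\,JR+2\}$.

Divide time into *cells* $I_k=(t_k-\delta,t_k]$, where $t_k=-S+k\delta$ and $k\ge1$. Every cell contained in $[-S,S]$ has at least $(JR+2)P$ grid times.

Let $(r^*,t^*)$ attain $c^*_\theta(\mathbf z)$. Lemma 1(a) and (2.2) give $|t^*|<W-2$. Let $I_k$ be the cell immediately before the one containing $t^*$. It lies in the peak period, and Lemma 1(b) gives

$$c_\theta(r^*,t_k;\mathbf z)\le c_\theta^*(\mathbf z)+\delta,\qquad c_\theta(r^*,t;\mathbf z)\le c^*_\theta(\mathbf z)+2\delta\quad(t\in I_k). \tag{3.3}$$

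We fix one such pair $(r^*,I_k)$ and call it the *anchor* of class $\theta$ at $\mathbf z$.

### 3.2. Existence in every subgame

We will need equilibria for a subset of the users while the others remain fixed, possibly in dense platoons.

**Lemma 2.** For every profile $\mathbf z$ and every set $\mathcal M$ of users, there is a profile $\mathbf z'$ that agrees with $\mathbf z$ outside $\mathcal M$ and has the following properties. Every $p\in\mathcal M$ departs in the peak period, at a time unused in $\mathbf z$, and

$$e_p(\mathbf z')\le(4JK+2)\delta .$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Under Assumption 1, regular loading, (2.2), (2.3) and (3.2), some peak profile is a $(\Lambda\delta+2\eta)$-Nash equilibrium.

*Proof.* Apply Lemma 2 to all users and use (3.1). ∎

For $\eta=0$ and $\delta=h$, the tolerance is proportional to $m$, as it is at a single bottleneck.

## 4. Global convergence of the network DTC game

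### 4.1. Better responses reach an epsilon-Nash equilibrium

**Definition 2.** A change by user $p$ to an available strategy $a$ is a *$\delta$-better response* if both $C_p(a,\mathbf z_{-p})$ and $\hat C_p(a\mid\mathbf z)$ are less than $C_p(\mathbf z)-\delta$. A *$\delta$-better response path* is a sequence of such changes.

By Lemma 1(d) and $h\le\delta$, a sufficient condition is

$$C_p(\mathbf z)-c_p(a;\mathbf z)>(K+1)\delta. \tag{4.1}$$

**Theorem 2.** Suppose that Assumption 1 and (2.2)–(2.4) hold and that the loading is regular. There is a constant $\Lambda$ such that, under (3.2), a $\delta$-better response path of at most $\Lambda P^2$ moves leads from every profile to a $(\Lambda\delta+4\eta)$-Nash equilibrium.

More generally, let $\mathcal M$ be any set of users. From every profile, there is a $\delta$-better response path of at most $\Lambda P^2$ moves on which only members of $\mathcal M$ move. At its end, their regrets and forecasted regrets are at most $\Lambda\delta+4\eta$.

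*Proof.* Put

$$n=1+\left\lceil\frac{(2K+4)\delta}{(1-\beta)h}\right\rceil,\qquad D=KJnh,\qquad \epsilon_1=(2K+3)\delta+2D+2\eta. \tag{4.2}$$

Then $nh\le(2K+6)\delta/(1-\beta)$, so $D$ is at most a constant multiple of $\delta$.

A *pack* is a set of at least $n$ users of one class who take the same route and depart in the same cell. A user or pack is *parked* if it departs in the first cell $I_1$. The following three lemmas are proved in Appendix C. All moves in them are $\delta$-better responses, and users who are not mentioned do not move.

**Lemma 3 (race).** Any pack can be parked, with one move per member for each cell crossed.

**Lemma 4 (delivery).** Suppose that a class has a parked pack of $n$ users, and that another member $p$ departs in the peak period. Then $p$ can be brought to any available strategy in the peak period, with the pack parked again at the end. This takes at most $2S(n+1)/\delta$ moves.

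**Lemma 5 (gathering).** Let $\mathcal H$ be a set of at most $Jn$ users, each of whom is parked or has $e_p(\mathbf z)>\epsilon_1$. With one move each, they can be brought to the anchors of their classes at $\mathbf z$. Afterwards, their excesses are at most $2\delta+2D$, and the excess of every other user has increased by at most $2D$.

First, move every member of $\mathcal M$ who departs outside the peak period to an unused time in $[-1,1]$. By Lemma 1(a) and (2.2), the left-hand side of (4.1) exceeds $1\ge(K+1)\delta$ for each of these moves.

We then maintain a set $F$ of classes, initially empty. Each class in $F$ has a designated parked pack of $n$ members of $\mathcal M$. All other members of $\mathcal M$ depart in the peak period. We repeat the following steps.

*Step 1.* Let $\mathcal M_F$ consist of the members of $\mathcal M$ who belong to classes in $F$ but not to the designated packs. Apply Lemma 2 to $\mathcal M_F$ and the current profile, obtaining $\mathbf z'$. Use Lemma 4 to deliver these users, one by one, to their strategies in $\mathbf z'$.

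Each target is available when it is needed. Indeed, it was unused at the start of the step, it is compatible with the other targets, and the packs are parked between deliveries. The resulting profile differs from $\mathbf z'$ only in the designated packs, which contain at most $Jn$ users. By Lemma 1(c),

$$e_p\le(4JK+2)\delta+2D\qquad(p\in\mathcal M_F).$$

*Step 2.* Suppose that some class outside $F$ has $n$ members of $\mathcal M$ whose excesses are greater than $\epsilon_1$. Gather them by Lemma 5. They now form a pack, which we park by Lemma 3. Add the class to $F$ and return to Step 1.

*Step 3.* Otherwise, let $\mathcal H$ consist of the designated packs together with all members of $\mathcal M$, in classes outside $F$, whose excesses are greater than $\epsilon_1$. Each class contributes at most $n$ users. Apply Lemma 5 to $\mathcal H$ and stop.

The set $F$ grows at each return, so Step 3 is reached after at most $J$ returns. At the end, every $p\in\mathcal M$ satisfies

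$$e_p\le\max\{(4JK+2)\delta+2D,\ \epsilon_1\}+2D\le(4JK+3)\delta+4D+2\eta .$$

By (3.1), both regrets are at most $(6JK+3)\delta+4D+4\eta$. This is at most $\Lambda\delta+4\eta$ for a large constant $\Lambda$.

There are at most $JP$ deliveries and $J$ further races. Each takes at most $2S(n+1)/\delta=O(1/h)=O(P)$ moves. The remaining moves number $O(P)$. This proves the bound on the length. ∎

The number of user types need not be bounded.

**Corollary 1.** Suppose that Assumption 1 and (2.2)–(2.4) hold and that the loading is regular. For every $\epsilon\in(0,1]$, there are $\delta>0$ and $\Lambda$, independent of $P$ and of the individual functions $V_p$, with the following property. If $h\le\delta$ and $\Delta s\le\delta/(\Lambda P)$, then a $\delta$-better response path leads from every profile to an $\epsilon$-Nash equilibrium.

*Proof.* On $[-S,S+\bar T]$, the functions allowed by Assumption 1 are uniformly bounded and have a common Lipschitz constant. By the Arzelà–Ascoli theorem, they can be divided into finitely many sets of diameter at most $\eta=\epsilon/8$. There are also only finitely many route sets. Hence $J$ can be chosen independently of $P$. Apply Theorem 2 with $\delta=\epsilon/(2\Lambda)$. ∎

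### 4.2. Decentralised dynamics with global convergence

The last profile in Theorem 2 may still admit $\delta$-better responses, because its tolerance exceeds $\delta$. The following rule makes approximate equilibria stationary without a central signal.

Fix $\epsilon\ge\Lambda\delta+4\eta$. Each user is either *habitual* or *searching*. On each day, one user is selected uniformly at random and acts as follows.

- A habitual user keeps the current strategy, and starts searching if his/her forecasted regret exceeds $\epsilon$.
- A searching user tosses a fair coin. On heads, the user draws an available strategy uniformly and adopts it if the forecasted gain exceeds $\delta$. On tails, the user becomes habitual if his/her forecasted regret is at most $\epsilon$.

Each user consults only his/her own cost, forecasts and state. Nobody needs to know the equilibrium, the classes or the order of departure.

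**Proposition 2.** Under the hypotheses of Theorem 2, from any initial condition, this dynamics almost surely stops after finitely many days at an $(\epsilon+\kappa h)$-Nash equilibrium.

*Proof.* The dynamics is a finite Markov chain. A state in which all users are habitual and have forecasted regret at most $\epsilon$ is absorbing. By (2.4), its profile is an $(\epsilon+\kappa h)$-Nash equilibrium. It suffices to reach such a state with positive probability from every state.

Let $\mathcal M$ be the set of searching users. With positive probability, they follow the path of Theorem 2 while continuing to search. If a habitual user then has forecasted regret greater than $\epsilon$, let that user be selected, and repeat with the larger set $\mathcal M$.

After at most $P$ enlargements, all forecasted regrets are at most $\epsilon$. With positive probability, the searching users then become habitual one after another. ∎

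### 4.3. Which trajectories can better responses produce?

Lemma 4 does not require its target to be an equilibrium strategy. Call a class *mobile* at $\mathbf z$ if it contains a pack, or contains $n$ users whose regrets exceed $\Lambda\delta+4\eta$. When $\delta=h$, the number $n$ is a constant, so this condition concerns a vanishing share of the population.

**Theorem 3.** Assume the hypotheses of Theorem 2. Let $\mathbf z^0,\dots,\mathbf z^N$ be any sequence of peak profiles in which consecutive profiles differ in one user's strategy. These changes need not be improvements. Suppose that every class is mobile at $\mathbf z^0$.

Then there is a $\delta$-better response path from $\mathbf z^0$ to $\mathbf z^N$ that can be divided into consecutive segments $0,\dots,N$, some possibly without moves, such that every profile in segment $l$ differs from $\mathbf z^l$ in at most $Jn+1$ users. The mass of these users is at most a constant multiple of $\delta$.

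*Proof.* By (3.1), and for large $\Lambda$, a regret above $\Lambda\delta+4\eta$ implies an excess above $\epsilon_1$. One application of Lemma 5 therefore creates a pack in every class that lacks one. Designate a pack of exactly $n$ users in each class and park it by Lemma 3. This is segment 0.

For $l=1,\dots,N$, let $p$ be the user who changes between $\mathbf z^{l-1}$ and $\mathbf z^l$. If $p$ belongs to a designated pack, make no move. Otherwise, deliver $p$ to $z^l_p$ by Lemma 4. The target is available because every other user is parked or uses his/her strategy in $\mathbf z^l$. During this segment, only $p$ and the designated packs can differ from $\mathbf z^l$.

At the end of segment $N$, move each parked user directly to his/her strategy in $\mathbf z^N$. These moves satisfy (4.1) by Lemma 1(a) and (2.3). Finally, $(Jn+1)m=(Jn+1)h\bar\mu=O(\delta)$. ∎

Any two peak profiles can be joined by single-user changes within the peak period, by passing through times unused in both. Hence every peak profile can be reached *exactly* from a peak profile at which all classes are mobile.

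**Corollary 2.** Assume the hypotheses of Theorem 2.

- (a) Suppose also that $\Lambda h+2\eta\le\delta$ and $\Delta s\le h/(\Lambda P)$. From every peak profile at which all classes are mobile, a $\delta$-better response path leads to a $\delta$-Nash equilibrium. No $\delta$-better response is possible there.
- (b) Consider a sequence of games with $m\to0$, $\delta=h$, a fixed number of classes and at least $n$ users in each class. Let $\Phi$ be a function of the cumulative departure curves of the routes, measured in mass, that is uniformly continuous in the supremum norm. If no $\delta$-better response increases $\Phi$, then the difference between the maximum and minimum of $\Phi$ over peak profiles tends to zero.

*Proof.* For (a), apply Theorem 1 with $h$ in place of $\delta$, and take the resulting profile as the target.

For (b), let $\mathbf z$ and $\mathbf z'$ be peak profiles. Change at most $Jn$ strategies in $\mathbf z$ to obtain a peak profile $\tilde{\mathbf z}$ with a pack in every class. Theorem 3 gives $\Phi(\mathbf z')\le\Phi(\tilde{\mathbf z})$. The curves of $\tilde{\mathbf z}$ and $\mathbf z$ differ by at most $Jnm\to0$. Thus $\Phi(\mathbf z')\le\Phi(\mathbf z)+o(1)$, uniformly in the two profiles. ∎

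### 4.4. Discussion about stability and instability

These results explain how positive and negative stability results can coexist. Better responses can reach an approximate equilibrium from anywhere. After a bounded number of users in each class have been displaced, they can also lead from that equilibrium to any other peak profile. By Corollary 2(b), there is no non-trivial uniformly continuous analogue of the static potential.

Stability must therefore come from the rule that selects among better responses. The fixation and first-user adjustment of Satsukawa et al. (2024) form one such rule. They lead to one specified equilibrium from every state, which Theorem 2 does not do, but they are not needed for an approximate equilibrium to be reachable.

## 5. A counterexample with fixed departure times

We now fix the departure times, so that users choose only their routes.

**Theorem 4.** There is a point-queue network, with given route sets and demands, that has the following property. For every $m=1/(64q)$ with $q$ a positive even integer, departure times can be fixed so that, for all preferences satisfying Assumption 1:

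- (i) an $Lm$-Nash equilibrium exists;
- (ii) a non-empty set $\mathcal T$ of profiles contains no $\frac{1-\beta}{4}$-Nash equilibrium;
- (iii) $\mathcal T$ cannot be left by switches to routes that are forecast to be cheaper, even if many users switch on the same day, provided that forecast errors are at most $(1-\beta)/3$.

### 5.1. Settings

There are four *options* $j\in\{0,1,2,3\}$, with indices taken modulo 4. One group of unit mass chooses between options 0 and 2. A second group of unit mass chooses between options 1 and 3. Let $x_j$ be the mass on option $j$, so that $x_j+x_{j+2}=1$.

Each group has 64 classes of $q$ users. Class $i$ has its own entry link of capacity 1, its own destination, and one route $(j,i)$ for each of its two options. Its users depart at distinct times in $[0,1]$.

For each $j$ and $i$, there is a link $G_{j,i}$ of capacity 1 and a link $H_{j,i}$ of capacity $1/8$. After its entry link, route $(j,i)$ crosses

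$$\underbrace{G_{j+2,1},\dots,G_{j+2,64},\ H_{j-1,1},\dots,H_{j-1,64}}_{\text{early links}},\quad G_{j,i},\quad H_{j,i}.$$

Private links of capacity 1 join each of these links to its predecessor, and join the last one to the destination. All free-flow times equal 1, except that the private link leading into $G_{j,i}$ on route $(j,i)$ has free-flow time $T$. The large integer $T$ is specified in Appendix D and does not depend on $m$.

Each $G$ or $H$ link also carries its own background users, who have only one route. They reach it through a private entry link of capacity 2 and finish on leaving it. They enter a $G$ link at times $0,m/2,m,\dots$ in $[0,T)$, and an $H$ link at times $0,4m,8m,\dots$ in $[0,T-2)$. This traffic keeps the links busy, so that each queue records the mass that crossed it early.

**Lemma 6.** A user on route $(j,i)$ arrives at time $2T+4+f_j+8w$, where

$$f_j=\max\{x_{j+2},\ 8x_{j+1}-6\}$$

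and $w\in[0,1/64)$ is the mass of earlier users on that route.

*Proof.* See Appendix D. ∎

### 5.2. Proof of Theorem 4

For (i), let the users of each class alternate between their two routes in order of departure. Then every $x_j$ and every $f_j$ equals $1/2$. A user who switches obtains $f=1/2-m$ and does not reduce $w$. The gain is therefore at most $Lm$.

Let $\mathcal T$ be the set of profiles with $\max_jx_j\ge3/4$.

For (iii), take a profile in $\mathcal T$. There is an index $j$ with $x_j\ge3/4>x_{j+1}$, because $x_j$ and $x_{j+2}$ cannot both be at least $3/4$. Then $f_j\le1/4$, whereas a user who leaves option $j$ obtains $f_{j+2}\ge3/4-m$. That user's arrival is delayed by more than $3/8-m>1/3$, and the cost rises by more than $(1-\beta)/3$. Hence nobody leaves option $j$, and the next profile is again in $\mathcal T$.

For (ii), suppose that $\mathcal T$ contains a $\frac{1-\beta}4$-Nash equilibrium. In this profile, nobody can advance his/her arrival by more than $1/4$. Switching from $j$ to $j+2$ does not increase $f_{j+2}$, and $0\le 8w<1/8$. Therefore,

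$$x_j>0\quad\Longrightarrow\quad f_j\le f_{j+2}+3/8. \tag{5.1}$$

If some $x_j=1$, then $f_{j-1}=2$ and $f_{j+1}\le1$. By (5.1), $x_{j-1}=0$, so $x_{j+1}=1$. Repeating the argument gives $x_{j+2}=1$, which is impossible. Thus all four options are used.

Now take $j$ with $x_j\ge3/4$. Then $f_{j+2}\ge3/4$, and (5.1) applied to option $j+2$ gives $f_j\ge3/8>x_{j+2}$. Hence $8x_{j+1}-6>0$, that is, $x_{j+1}>3/4$. Repeating the argument gives $x_{j+2}>3/4$, which is again impossible. ∎

If all users of this network are allowed to choose their departure times under the conditions of Theorem 2, an approximate equilibrium becomes reachable from every profile.

## 6. Conclusion

This study showed that, with a long period and a fine time grid, better responses can lead from any state to an approximate equilibrium in general point-queue networks and metered bathtubs with heterogeneous users. A pre-emption race takes the place of the ordering property and yields a decentralised dynamics that converges almost surely. The same race allows better responses to follow nearly arbitrary macroscopic trajectories. When departure times are fixed, equilibrium can be unreachable.

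Several limitations remain. We have not proved that $\delta$-better responses reach a $\delta$-Nash equilibrium, with the same $\delta$, from every profile: Corollary 2(a) requires all classes to be mobile. The constants can be very large, and the constructed paths send a small group of users to very early times. The existence of a short path does not imply that random adjustment finds it quickly. Finally, we have not verified regularity for models with spillback. Identifying natural rules that converge quickly in networks is an important next problem.

## Appendix A. Proof of the regularity of the loading models

Primes denote quantities under a second profile $\mathbf z'$. If $\|\mathbf z-\mathbf z'\|=0$, the two loadings coincide apart from the names of the users. We may therefore assume that $\omega:=m\|\mathbf z-\mathbf z'\|\ge m$. Let $E$ be the number of links and $\mu_{\max}$ the largest capacity.

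### A.1. A single link

Let $U_{re}(t)$ and $O_{re}(t)$ be the masses of route $r$ that have entered and left link $e$ by time $t$. Put $U_e=\sum_rU_{re}$, and let $j(t)=U_e(t)/m$. Define

$$B_e(t)=\max\{t+\tau_e,\ b_{j(t)}+m/\mu_e\}=\tau_e+\sup_{u\le t}\left\{u+\frac{U_e(t)-U_e(u-)}{\mu_e}\right\}. \tag{A.1}$$

The second equality follows by unrolling (2.1). Thus $B_e$ is non-decreasing and $t\le B_e(t)\le t+\tau_e+Q/\mu_e$. Moreover, for $t\le t'$,

$$B_e(t')-B_e(t)\le t'-t+\big(U_e(t')-U_e(t)\big)/\mu_e. \tag{A.2}$$

At most $E$ vehicles enter a link simultaneously, so

$$b_j\le B_e(a_j)\le b_j+Em/\mu_e. \tag{A.3}$$

During any interval of length $\ell$, at most $\mu_e\ell+m$ units of mass leave the link.

Suppose that $|U_{re}-U'_{re}|\le\xi$ on $(-\infty,t]$ for all $r$. We claim that

$$|B_e-B'_e|\le 2R\xi/\mu_e\quad\text{on }(-\infty,t], \tag{A.4}$$

$$|O_{re}-O'_{re}|\le(2R+1)\xi+(E+1)m\quad\text{on }(-\infty,t+\tau_e]. \tag{A.5}$$

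Inequality (A.4) is immediate from (A.1).

For (A.5), take $u\le t+\tau_e$ with $O_{re}(u)>0$. Let $a\le t$ be the entry time of the last route-$r$ vehicle that has left by $u$. Then $O_{re}(u)\le U_{re}(a)\le U'_{re}(a)+\xi$. Under $\mathbf z'$, every vehicle that entered by $a$ has left by

$$B_e'(a)\le B_e(a)+2R\xi/\mu_e\le u+(Em+2R\xi)/\mu_e .$$

The bound on the outflow gives $U'_{re}(a)\le O'_{re}(u)+Em+2R\xi+m$. This proves one direction of (A.5), which is trivial if $O_{re}(u)=0$. The other direction is symmetric.

### A.2. Point-queue networks

Let $A_r$ be the composition of the functions $B_e$ along route $r$. Then (L1) holds with $\bar T=\sum_e(\tau_e+Q/\mu_e)$. Users of one route keep their order on every link, so (L2) holds with $\bar\mu=\mu_{\max}$.

Let $\tau=\min_e\tau_e$. Let $\xi_i$ be the supremum of $|U_{re}-U'_{re}|$ over all $r$, all $e$ and all times up to $-S+i\tau$. On entry links, this difference is always at most $\omega$. On other links, the inflow of a route is its outflow from the preceding link. Hence $\xi_0\le\omega$ and, by (A.5),

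$$\xi_{i+1}\le\max\{\omega,\ (2R+1)\xi_i+(E+1)m\}.$$

All trips finish by $S+\bar T$, so a constant number of iterations suffices. It follows from (A.4) that $\sup|B_e-B'_e|=O(\omega)$ for every link.

A link that is not an entry link receives at most $E(\mu_{\max}\ell+m)$ units of mass during an interval of length $\ell$. For such a link, (A.2) gives

$$|B_e(t')-B_e(t)|=O(|t'-t|+m). \tag{A.6}$$

When $A_r(t;\mathbf z)$ and $A_r(t;\mathbf z')$ are compared, the entry link is evaluated at the same time $t$. Applying (A.6) to each subsequent link shows that they differ by $O(\omega)$. In the same way, (A.3) and (A.6) show that $|d_p-A_{r_p}(s_p;\mathbf z)|=O(m)$. This proves (L3).

### A.3. Metered bathtubs

Let $v_-$ and $v_+$ be the minimum and maximum speeds. Put $Z(t)=\int_{-S}^tv(\nu(u))\,du$. A vehicle on route $r$ that enters the reservoir at time $u$ leaves it at

$$\Gamma_r(u)=Z^{-1}(Z(u)+\lambda_r).$$

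The slopes of $\Gamma_r$ lie between $v_-/v_+$ and $v_+/v_-$. Define $A_r=\Gamma_r\circ B_e$, where $e$ is the entry link of $r$.

Property (L1) holds because $\Gamma_r(u)-u\le\lambda_r/v_-$. Property (L2) holds with $\bar\mu=\mu_{\max}v_+/v_-$. The first part of (L3) follows from (A.3).

Let $O_r$ be the cumulative outflow of route $r$ from its entry link. Then

$$\nu(t)=\sum_r\big[O_r(t)-O_r(\Gamma_r^{-1}(t))\big].$$

Put $\zeta(t)=\sup_{u\le t}|Z(u)-Z'(u)|$. From $Z(\Gamma_r^{-1}(t))=Z(t)-\lambda_r$ and its primed version, we obtain

$$|\Gamma_r^{-1}(t)-(\Gamma_r')^{-1}(t)|\le2\zeta(t)/v_- .$$

By (A.5), $\sup|O_r-O_r'|=O(\omega)$. Together with the bound on the outflow, this yields $|\nu(t)-\nu'(t)|=O(\zeta(t)+\omega)$. Since $v$ is Lipschitz, there is a constant $K_1$ with

$$\zeta(t)\le K_1\int_{-S}^t(\zeta(u)+\omega)\,du .$$

Gronwall's inequality gives $\zeta(S+\bar T)=O(\omega)$. At the times concerned, $|\Gamma_r-\Gamma_r'|\le2\zeta(S+\bar T)/v_-$. Combining this with (A.4) proves the second part of (L3). ∎

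## Appendix B. Proof of the existence of equilibrium in subgames

We prove Lemma 2. Consider all triples $(\theta,r,k)$ in which route $r$ is permitted for class $\theta$ and cell $I_k$ lies in the peak period. For each triple, reserve $P$ grid times in $I_k$. We choose all reserved times to be distinct and unused in $\mathbf z$, which is possible by (3.2).

Let $\mathcal X$ be the set of non-negative real vectors $x=(x_{\theta rk})$ whose sum over $(r,k)$ equals the number of members of $\mathcal M$ in class $\theta$. An integer vector $y\in\mathcal X$ defines a profile $\mathbf z[y]$ as follows. For each triple, $y_{\theta rk}$ members of $\mathcal M$ in class $\theta$ take route $r$ at the earliest reserved times, with names assigned by a fixed rule. Users outside $\mathcal M$ keep their strategies.

Write $Y_{\theta rk}(x)=\sum_{l\le k}x_{\theta rl}$. For $t\in I_k$, the number of members of $\mathcal M$ in class $\theta$ who have departed on $r$ by $t$ is

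$$\min\{Y_{\theta rk}(y),\ Y_{\theta r,k-1}(y)+j\},$$

where $j$ counts the reserved times of the triple up to $t$. Consequently,

$$\|\mathbf z[y]-\mathbf z[y']\|\le J\max_{\theta,r,k}|Y_{\theta rk}(y)-Y_{\theta rk}(y')|. \tag{B.1}$$

We next round real vectors. Within each class, order the coordinates by route and then by cell. Round all partial sums down and take successive differences. This gives an integer vector $y(x)\in\mathcal X$ that vanishes wherever $x$ does. Each $Y_{\theta rk}$ is a difference of two partial sums, so rounding changes it by less than 1.

Define

$$\varphi_{\theta rk}(x)=c_\theta\big(r,t_k;\mathbf z[y(x)]\big).$$

If $|x-x'|_1<1$, the integers $Y_{\theta rk}(y(x))$ and $Y_{\theta rk}(y(x'))$ differ by at most 2. By (B.1) and Lemma 1(c), each coordinate of $\varphi(x)-\varphi(x')$ then has absolute value at most $2JKh$.

Cover $\mathcal X$ by finitely many open $\ell^1$-balls of radius 1, with centres $x^i\in\mathcal X$. Take a subordinate continuous partition of unity $(\chi_i)$. The function $\tilde\varphi(x)=\sum_i\chi_i(x)\varphi(x^i)$ is continuous and is within $2JKh$ of $\varphi(x)$ in every coordinate.

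Apply Kakutani's theorem to $x\mapsto\arg\min_{x'\in\mathcal X}\langle x',\tilde\varphi(x)\rangle$. At a fixed point $x$, each class uses only coordinates that minimise $\tilde\varphi(x)$ within that class. The same is true of $y(x)$.

Let $\mathbf z'=\mathbf z[y(x)]$. If $p\in\mathcal M$ is assigned to $(\theta,r,k)$, Lemma 1(b) and (3.3) give

$$c_\theta(z'_p;\mathbf z')\le\varphi_{\theta rk}(x)+\delta\le\min_{r',k'}\varphi_{\theta r'k'}(x)+4JKh+\delta\le c^*_\theta(\mathbf z')+4JKh+2\delta .$$

Since $h\le\delta$, the lemma follows. ∎

## Appendix C. Proofs of the lemmas for global convergence

### C.1. Proof of Lemma 3

It suffices to move a pack on route $r$ from $I_k$ to $I_{k-1}$, where $k\ge2$. Choose as many unused grid times in $I_{k-1}$ as the pack has members. Fill these times from the latest to the earliest, always moving the member who currently departs last.

Consider one such move. Let $p$ be the mover, $t$ the new time, and $p'$ the member who currently departs first. By construction, $t<s_{p'}$ and $s_p-t<2\delta$. By (L2) and (L3),

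$$A_r(t;\mathbf z)\le A_r(s_{p'};\mathbf z)\le d_{p'}+Kh\le d_p-(n-1)h+Kh .$$

The slopes of $g_p$ are at least $1-\beta$, and $n-1>K$. Hence, by (4.2),

$$C_p(\mathbf z)-c_p(r,t;\mathbf z)\ge(1-\beta)\big((n-1)h-Kh\big)-2\delta\ge(K+2)\delta .$$

Thus (4.1) holds. ∎

### C.2. Proof of Lemma 4

By Lemma 1(a) and (2.3), a parked user has cost greater than $L(W+1+\bar T)+1$ in every profile. Every strategy with $|t|\le W+1$ has probe cost at most $L(W+1+\bar T)$. Therefore, a parked user satisfies (4.1) when moving to any such available strategy.

Let $I_k$ contain $s_p$. This cell lies in $[-W-1,W+1]$. Move the $n$ parked users to route $r_p$, at unused times in $I_k$. Together with $p$, they form a pack, which we park by Lemma 3. Finally, move $p$ to the target.

The number of moves is $n+(n+1)(k-1)+1=(n+1)k\le2S(n+1)/\delta$. ∎

### C.3. Proof of Lemma 5

Assign each member of $\mathcal H$ the route of his/her anchor and a distinct unused time in its cell. Move these users in any order.

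Every profile $\mathbf y$ along the way differs from $\mathbf z$ in at most $Jn$ users. By Lemma 1(c), each value of $c_\theta$ differs between $\mathbf y$ and $\mathbf z$ by at most $D$. The same is therefore true of $c_\theta^*$.

The move of a parked user satisfies (4.1), as shown in C.2. For any other $p\in\mathcal H$, with target $a$, Lemma 1(d) and (3.3) give

$$\begin{aligned}C_p(\mathbf y)-c_p(a;\mathbf y)&\ge c_\theta(z_p;\mathbf z)-c_\theta(a;\mathbf z)-2D-2\eta-Kh\\&\ge e_p(\mathbf z)-(K+2)\delta-2D-2\eta\\&>(K+1)\delta .\end{aligned}$$

The bounds on the final excesses follow from (3.3) and the bound $D$ on the changes in $c_\theta$ and $c_\theta^*$. ∎

## Appendix D. Proof of Lemma 6

Let $T_1$ be the result of applying $t\mapsto3t+18$ to the number 4 a total of 128 times. Set $T=T_1+4$. No user of route $(j,i)$ reaches $G_{j,i}$ or $H_{j,i}$ before time $T$.

Every user of the two groups enters his/her first early link by time 4. Suppose that such a user enters an early link of capacity $\mu$ at time $t<T$. The mass that entered that link before the user is at most $2\mu t+m+1$. The user therefore leaves by

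$$t+1+(2\mu t+2)/\mu\le3t+17,$$

and reaches the next early link, if any, by $3t+18$. By induction, all early crossings are complete by time $T_1$. The users of route $(j,i)$ thus enter $G_{j,i}$ during $[T,2T]$, after all its other users.

Consider a vehicle that enters $G_{j,i}$ at time $a\le2T$. The background mass ahead of it is at least $2\min\{a,T\}\ge a$. By induction in (2.1), every vehicle leaves at time 1 plus the mass ahead of it. For our user, this mass is $2T+x_{j+2}+w$. The user therefore enters $H_{j,i}$ at time

$$2T+2+x_{j+2}+w .$$

There is no queue on the private links, because their inflow headways are at least $m$.

On $H_{j,i}$, the background users and the early users of option $j+1$ all enter by time $T-2$. One who enters at time $a$ has at least $a/4$ units of mass ahead, which take at least $2a$ units of time to serve. These users therefore leave at headway $8m$, starting from time 1. Their total mass is $(T-2)/4+x_{j+1}$. By (2.1), the first user of route $(j,i)$ leaves at

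$$\max\{2T-3+8x_{j+1},\ 2T+3+x_{j+2}\}=2T+3+f_j .$$

The subsequent users of this route enter $m$ apart and leave $8m$ apart. Adding the final private link gives the arrival time $2T+4+f_j+8w$. ∎

## References

Arnott, R., 2013. A bathtub model of downtown traffic congestion. *Journal of Urban Economics* 76, 110–121.

Azrieli, Y., Shmaya, E., 2013. Lipschitz games. *Mathematics of Operations Research* 38, 350–357.

Bar-Gera, H., Boyles, S.D., Ravner, L., 2026. Departure time choice with parametric heterogeneity: Equilibrium and instability. arXiv:2604.13831.

Beckmann, M., McGuire, C.B., Winsten, C.B., 1956. *Studies in the Economics of Transportation*. Yale University Press.

Daskalakis, C., Papadimitriou, C.H., 2015. Approximate Nash equilibria in anonymous games. *Journal of Economic Theory* 156, 207–245.

Guo, R.-Y., Yang, H., Huang, H.-J., 2018. Are we really solving the dynamic traffic equilibrium problem with a departure time choice? *Transportation Science* 52, 603–620.

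Han, K., Friesz, T.L., Yao, T., 2013. Existence of simultaneous route and departure choice dynamic user equilibrium. *Transportation Research Part B* 53, 17–30.

Hoefer, M., Mirrokni, V.S., Röglin, H., Teng, S.-H., 2011. Competitive routing over time. *Theoretical Computer Science* 412, 5420–5432.

Iryo, T., 2008. An analysis of instability in a departure time choice problem. *Journal of Advanced Transportation* 42, 333–356.

Iryo, T., 2019. Instability of departure time choice problem: A case with replicator dynamics. *Transportation Research Part B* 126, 353–364.

Ismaili, A., 2017. Routing games over time with FIFO policy. arXiv:1709.09484.

Jin, W.-L., 2021. Stable local dynamics for day-to-day departure time choice. *Transportation Research Part B* 149, 463–479.

Kuwahara, M., Akamatsu, T., 1993. Dynamic equilibrium assignment with queues for a one-to-many OD pattern. *Proceedings of the 12th International Symposium on Transportation and Traffic Theory*, 185–204.

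Lamotte, R., Geroliminis, N., 2021. Monotonicity in the trip scheduling problem. *Transportation Research Part B* 146, 14–25.

Mahmassani, H.S., Chang, G.-L., 1987. On boundedly rational user equilibrium in transportation systems. *Transportation Science* 21, 89–99.

Maskin, E., Tirole, J., 1988. A theory of dynamic oligopoly, II: Price competition, kinked demand curves, and Edgeworth cycles. *Econometrica* 56, 571–599.

McKelvey, R.D., 1976. Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory* 12, 472–482.

Meunier, F., Wagner, N., 2010. Equilibrium results for dynamic congestion games. *Transportation Science* 44, 524–536.

Mounce, R., 2006. Convergence in a continuous dynamic queueing model for traffic networks. *Transportation Research Part B* 40, 779–791.

Olver, N., Sering, L., Vargas Koch, L., 2023. Convergence of approximate and packet routing equilibria to Nash flows over time. *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*. arXiv:2402.04935.

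Rosenthal, R.W., 1973. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2, 65–67.

Satsukawa, K., Wada, K., Iryo, T., 2019. Stochastic stability of dynamic user equilibrium in unidirectional networks: Weakly acyclic game approach. *Transportation Research Part B* 125, 229–247.

Satsukawa, K., Wada, K., Iryo, T., 2024. Stability analysis of a departure time choice problem with atomic vehicle models. arXiv:2401.07455.

Sering, L., Vargas Koch, L., Ziemke, T., 2023. Convergence of a packet routing model to flows over time. *Mathematics of Operations Research* 48, 1741–1766.

Vickrey, W.S., 1969. Congestion theory and transport investment. *American Economic Review* 59, 251–260.

Yongacoglu, B., Arslan, G., Pavel, L., Yüksel, S., 2024. Paths to equilibrium in games. arXiv:2403.18079.

Young, H.P., 2009. Learning by trial and error. *Games and Economic Behavior* 65, 626–643.
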